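\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\def\calW{\mathcal W}
\def\calB{\mathcal B}
\def\C{\mathbb C}
\def\N{\mathbb N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Minimal Hermitian completions and girth]{Sharp bounds for minimal Hermitian completions via girth and resolvents}
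\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the entries of a Hermitian matrix are specified on the edges of a graph $G$, then the spectral norm of every completion is at least the largest norm of a specified row. We ask by what factor $c(G)$ a minimal completion can exceed this bound. The supremum of $c(G)$ over the graphs of girth at least $g$ is shown to be $\sqrt2$ for $5\leq g\leq8$ and $3-\sqrt3$ for $9\leq g\leq12$. Generalized quadrangles and hexagons are asymptotically extremal. We compute the limit as $g\to\infty$ for each maximum degree, with an error term that is uniform in the degree, and these limits increase to $3\pi/8$. Trees do not attain the limit: every tree has $c(G)<1.16<3\pi/8$. For adjacency matrices of trees we obtain the sharp bound for each maximum degree, in terms of the zeros of Ramanujan's entire function. The worst factor is about $1.115$, and it occurs for maximum degree three.
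\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G$ be a simple graph on $\{1,\dots,n\}$ with at least one edge. Denote by $\calW_G$ the real space of Hermitian $n\times n$ matrices that vanish on the edges of $G$, and by $\calW_G^\circ$ the space of those supported on the edges. The Hermitian completions of $A\in\calW_G^\circ$ are the matrices in $A+\calW_G$, and their least spectral norm satisfies
\[
\dist(A,\calW_G)\ \geq\ r(A):=\max_v\Big(\sum_u|a_{uv}|^2\Big)^{1/2}.
\]
Our subject is the \emph{completion constant}
\[
c(G)=\max\{\dist(A,\calW_G):\ A\in\calW_G^\circ,\ r(A)\leq1\}.
\]
For the adjacency matrix $A(G)$ we write $\phi(G)=\dist(A(G),\calW_G)$. Thus $\sqrt d\leq\phi(G)\leq c(G)\sqrt d$ if $G$ has maximum degree $d$.

Bottazzi and Varela \cite[Proposition 6.4]{BV} proved that, for connected $G$, the equality $\phi(G)=\|A(G)\|$ characterizes the complete bipartite graphs. In particular $c(K_{m,m})\geq\sqrt m$. In their example of the path $P_4$, on the other hand, the minimal norm $\sqrt2$ is exactly the row bound \cite[Example 6.5]{BV}. The number $\phi(G)$ was introduced by Haemers \cite{haemers} to bound the size of bicliques; see also \cite{LPV}. For bipartite graphs without $4$-cycles, $c(G)$ is the distance constant, in the sense of Arveson \cite{arveson}, of a space of rectangular matrices (Section \ref{sec:distance}). The spaces with constant $1$ were classified in \cite{DL}, and the values $\sqrt{3/2}$ and $\sqrt{9/8}$ were found for two small patterns in \cite{DO}.

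The two examples of \cite{BV} suggest the question treated here: how close to the row bound is a minimal completion when $G$ is a tree, or has no short cycles? Let $c_g$ be the supremum of $c(G)$ over all graphs of girth at least $g$, with no restriction on the degrees. Then $c_4=\infty$. We prove the following.
\begin{itemize}
\item \emph{Exact constants up to girth twelve} (Theorems \ref{teo girth nine} and \ref{teo main}).
\[
c_5=c_6=c_7=c_8=\sqrt2,\qquad c_9=c_{10}=c_{11}=c_{12}=3-\sqrt3 .
\]
Both values are already approached by adjacency matrices. For graphs without $4$-cycles and of maximum degree $d$, the best constant is $\sqrt{2-1/d}$ (Theorem \ref{teo C4} and Example \ref{ex:middle}).
\item \emph{The limit of large girth} (Theorem \ref{teo large girth}). A graph of girth at least $g$ and maximum degree at most $d$, where $d\geq2$, satisfies $c(G)\leq\ell_d+O(g^{-2}\log^2g)$ uniformly in $d$, with
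\begin{equation}\label{def ell}
\ell_d=\frac{\pi}{2\sqrt d\,\big(\sqrt{d-1}-(d-2)\arcsin d^{-1/2}\big)} .
\end{equation}
The value $\ell_d$ is optimal for every $d$, and $c_g\to3\pi/8$.
\item \emph{Adjacency matrices of trees} (Theorem \ref{teo trees} and Corollary \ref{cor cubic}). We compute the supremum $t_d$ of $\phi(T)$ over the trees of maximum degree at most $d$. The ratio $t_d/\sqrt d$ is largest at $d=3$ and tends to $1$, whereas $\ell_d$ increases with $d$.
\item \emph{Trees are not the limit of large girth} (Theorem \ref{teo weighted trees}). The gap persists for arbitrary entries: $c(T)<1.16$ for every tree, while $3\pi/8=1.178\ldots$
\end{itemize}
The reciprocal of $3\pi/8$ is the integral of $|x|$ against the standard semicircle law. The reciprocals of $\sqrt2$ and $3-\sqrt3$ are the Gauss quadratures of that integral with three and five nodes. The difficulty in the upper bounds is that a dual witness may have entries of very different sizes, even when $A=A(G)$, so its local spectral measures need not resemble the semicircle law (Remark \ref{rem:obstacle}).

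Several ingredients come from earlier work. The bound $c_5\leq\sqrt2$ is a variant of the fourth moment argument of Haagerup and Musat \cite{HM}, extended in \cite{CLM}, and Example \ref{ex:middle} uses the exterior powers behind their extremal example. At this level only the dependence on $d$ and the sharpness at girth eight are claimed as new. Fourth moments of weighted graphs without $4$-cycles also appear in \cite{KW}. Lemma \ref{lema factorization} modifies a factorization of Cadilhac \cite[Theorem 4.2]{cadilhac}, which is used for sharp constants in \cite{CLM}. Section \ref{sec:large} uses the Bethe functional of the monomer--dimer model, in the form given by Lelarge \cite{lelarge}. The closest earlier estimate of this type that we know is Csikv\'ari's lower bound for the matching energy of unweighted regular bipartite graphs \cite{csikvari}. Lemma \ref{lema dilation} rests on the shift model of a contraction \cite{NF}.

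Section \ref{sec:setting} recalls the duality formula and treats graphs without $4$-cycles, and Section \ref{sec:resolvents} gives a local bound for resolvents. Sections \ref{sec:nine}, \ref{sec:large} and \ref{sec:trees} deal with girth nine, large girth and trees, respectively. The extremal examples and the application to distance constants are in Section \ref{sec:examples}.

\section{Witnesses and graphs without $4$-cycles}\label{sec:setting}

We write $\{\delta_v\}$ for the canonical basis of $\C^n$, $r_v(X)=\|X\delta_v\|$ for the row norms of a Hermitian matrix $X=(x_{uv})$, and $|x_e|=|x_{uv}|$ for an edge $e=uv$. The trace norm is $\|X\|_1=\tr|X|$. Since $\calW_G^\circ$ is the annihilator of $\calW_G$, every nonzero $A\in\calW_G^\circ$ satisfies
\begin{equation}\label{duality}
\dist(A,\calW_G)=\max_{0\neq X\in\calW_G^\circ}\frac{\tr(AX)}{\|X\|_1}\ \geq\ \frac{\tr(A^2)}{\|A\|_1}.
\end{equation}
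Moreover, a completion $M$ of minimal norm has a \emph{witness}, that is, a nonzero $X\in\calW_G^\circ$ with
\begin{equation}\label{witness}
MX=\|M\|\,|X| .
\end{equation}
See \cite[Section 2 and Theorem 5.1]{BV} for both facts.

\begin{theorem}\label{teo C4}
If $G$ has no $4$-cycles and has maximum degree at most $d$, then $c(G)\leq\sqrt{2-1/d}$.
\end{theorem}
\begin{proof}
Let $M$ be a minimal completion of $A$ and let $X$ be a witness, normalized so that $r(X)=r_v(X)=1$ for some $v$. Different paths of length two from $v$ have different endpoints, so
\[
(X^4)_{vv}=\|X^2\delta_v\|^2=1+\sum_u|x_{uv}|^2\big(r_u(X)^2-|x_{uv}|^2\big)\leq2-\sum_u|x_{uv}|^4\leq2-\frac1d .
\]
H\"older's inequality gives $1=(X^2)_{vv}\leq|X|_{vv}^{2/3}(X^4)_{vv}^{1/3}$, hence $|X|_{vv}\geq(2-1/d)^{-1/2}$. Since $M$ and $A$ agree on the support of $X$, \eqref{witness} yields $\|M\|\,|X|_{vv}=(AX)_{vv}\leq r(A)$.
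\end{proof}

\begin{remark}\label{rem:obstacle}
Large girth does not improve the estimate of $|X|_{vv}$ at a row of largest norm. Join $v$ to $d$ vertices by entries $d^{-1/2}$, and join each of these to a new leaf by the entry $(1-1/d)^{1/2}$. The resulting matrix is supported on a tree, $r_v(X)=r(X)=1$, and $|X|_{vv}=(2-1/d)^{-1/2}$.
\end{remark}

\section{Resolvents and fractional matchings}\label{sec:resolvents}

The modulus of a Hermitian matrix $B$ is given by Coulson's integral
\begin{equation}\label{coulson}
|B|=\frac2\pi\int_0^\infty B^2(t^2+B^2)^{-1}\,dt .
\end{equation}
We shall bound the diagonal of the integrand using only the nearby entries of $B$.

\begin{notation}\label{not tree}
In a rooted tree, $z'\succ z$ means that $z'$ is a child of $z$. Suppose that $G$ has girth greater than $4k$, and fix a vertex $v$. The paths of length at most $2k$ that start at $v$ have distinct endpoints, so they form a tree $T$ with root $v$. Every edge of $G$ at a vertex of depth less than $2k$ belongs to $T$. For $B\in\calW_G^\circ$ and $y>0$ define, starting from the leaves of $T$,
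\begin{equation}\label{recursion}
R_z=\frac1{1+S_z},\qquad S_z=\frac1y\sum_{z'\succ z}|b_{zz'}|^2R_{z'} .
\end{equation}
Thus $0<R_z\leq1$, and $R_z=1$ if $z$ has no children.
\end{notation}

\begin{lemma}\label{lema ball}
With this notation, $\big(B^2(y+B^2)^{-1}\big)_{vv}\geq1-R_v$.
\end{lemma}
\begin{proof}
Completing the square shows that, for every Hermitian $B$,
\begin{equation}\label{variational}
\big(B^2(y+B^2)^{-1}\big)_{vv}=\max_{h\in\C^n}\ \big(2\operatorname{Re}\langle Bh,\delta_v\rangle-\|Bh\|^2-y\|h\|^2\big),
\end{equation}
and that the maximum is attained at $B(y+B^2)^{-1}\delta_v$. Let $B_T$ agree with $B$ on the edges of $T$ and vanish elsewhere. The maximizer $h$ for $B_T$ is supported on vertices of odd depth, hence of depth less than $2k$. Therefore $Bh=B_Th$, and the left-hand side of \eqref{variational} is at least
\[
\big(B_T^2(y+B_T^2)^{-1}\big)_{vv}=1-\operatorname{Re}\big((I-\mathrm iy^{-1/2}B_T)^{-1}\big)_{vv}.
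\]
Eliminating the vertices of $T$ by Schur complements, from the leaves to the root, produces the recursion \eqref{recursion}. Hence the last diagonal entry equals $R_v$.
\end{proof}

\begin{definition}
A \emph{fractional matching} is a family $p=(p_e)$ of nonnegative numbers, indexed by the edges, such that $P_v:=\sum_{e\ni v}p_e\leq1$ for every $v$. The vertex $v$ is \emph{saturated} if $P_v=1$. In the tree $T$ we write $p_z$ for the value of $p$ on the edge from $z$ to its parent, and $p_v=0$ at the root.
\end{definition}

We will use Jensen's inequality in the following form. If $F$ is concave, $F(0)=0$, $p_i\geq0$ and $\sum_ip_i\leq1$, then
\begin{equation}\label{jensen}
F\Big(\sum_ip_is_i\Big)\geq\sum_ip_iF(s_i).
\end{equation}

\section{Graphs of girth at least nine}\label{sec:nine}

To avoid the obstacle in Remark \ref{rem:obstacle}, we factor $X$ through a matrix whose rows are normalized in a way that penalizes large entries.

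\begin{lemma}\label{lema factorization}
For every $X\in\calW_G^\circ$ there exist $\Lambda=\Diag(\lambda_v)\geq0$, $B\in\calW_G^\circ$ and a fractional matching $p$ such that $X=\Lambda B+B\Lambda$, every vertex with $\lambda_v>0$ is saturated, and
\begin{equation}\label{normalization}
|b_e|^2=\frac{p_e}{1+\frac23p_e}\qquad\text{for every edge }e.
\end{equation}
\end{lemma}
\begin{proof}
Put $b_e=p_e=0$ when $x_e=0$. Letting $uv$ run over the other edges, consider
\[
H(\lambda)=\sum_v\lambda_v+\sum_{uv}\int_{\lambda_u+\lambda_v}^\infty\frac{|x_{uv}|^2}{\xi^2-\frac23|x_{uv}|^2}\,d\xi
\]
on the set where all $\lambda_v\geq0$ and all $\lambda_u+\lambda_v>\sqrt{2/3}\,|x_{uv}|$. Each integral is positive and tends to infinity as $\lambda_u+\lambda_v$ decreases to its bound. So the sublevel sets of $H$ are compact, and $H$ has a minimum point $\lambda$. Define
\[
b_{uv}=\frac{x_{uv}}{\lambda_u+\lambda_v},\qquad p_e=\frac{|b_e|^2}{1-\frac23|b_e|^2}.
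\]
Then $X=\Lambda B+B\Lambda$ and \eqref{normalization} holds. Finally, $\partial H/\partial\lambda_v=1-P_v$ is nonnegative, and it vanishes if $\lambda_v>0$.
\end{proof}

\begin{proposition}\label{prop local}
Let $G$ have girth at least $9$, and let $B\in\calW_G^\circ$ satisfy \eqref{normalization} for a fractional matching $p$. If $v$ and all the vertices at distance two from $v$ are saturated, then
\[
|B|_{vv}\geq\kappa\,r_v(B),\qquad\text{where }\ \kappa=\frac{3+\sqrt3}6=\frac1{3-\sqrt3}.
\]
\end{proposition}
\begin{proof}
Consider the function $Z$ and the positive functional $\nu$ defined by
\[
Z(y)=y+2-\frac1{y+2},\qquad \nu(f)=\frac2\pi\int_0^\infty\frac{f(t^2)}{Z(t^2)^2}\,dt .
\]
We have
\[
\frac1Z=\frac12\Big(\frac1{y+1}+\frac1{y+3}\Big),\qquad\frac1{(y+2)Z}=\frac1{(y+1)(y+3)}=\frac12\Big(\frac1{y+1}-\frac1{y+3}\Big).
\]
Since $\frac2\pi\int_0^\infty(t^2+a)^{-1}dt=a^{-1/2}$ and $\frac2\pi\int_0^\infty(t^2+a)^{-2}dt=\frac12a^{-3/2}$, it follows that $\nu(Z)=\kappa$ and
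\[
\alpha:=\nu(1)=\frac{27-5\sqrt3}{72},\quad
\beta:=\nu\Big(\frac1{y+2}\Big)=\frac{9-\sqrt3}{72},\quad
\gamma:=\nu\Big(\frac1{(y+2)^2}\Big)=\frac{7\sqrt3-9}{72}.
\]
These numbers satisfy
\begin{equation}\label{numerical}
2\beta\leq5\gamma,\qquad \beta\leq\tfrac23(\alpha-\beta),\qquad\kappa\leq4\alpha,\qquad\kappa\leq6(\alpha-\beta).
\end{equation}
Indeed, the four inequalities say that $\sqrt3\geq\frac{63}{37}$, $\sqrt3\leq\frac95$, $\sqrt3\leq\frac94$ and $\sqrt3\leq2$.

We use Notation \ref{not tree} with $k=2$, regarding each $R_z$ as a function of $y$. Put $\theta_z=(1+\frac23p_z)^{-1}$, so that the entry of $B$ between $z$ and its parent has squared modulus $p_z\theta_z$, and
\begin{equation}\label{p theta}
p_z=\frac32\cdot\frac{1-\theta_z}{\theta_z}\geq\frac32(1-\theta_z).
\end{equation}
For $z$ of odd depth let
\[
Z_z=y+\theta_z+\sum_{z'\succ z}p_{z'}\theta_{z'}R_{z'} .
\]
If $z$ has depth $0$ or $2$, then \eqref{recursion} gives $S_z=\sum_{z'\succ z}p_{z'}\theta_{z'}/(Z_{z'}-\theta_{z'})$. By \eqref{jensen} with $F(s)=s/(1+s)$,
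\begin{equation}\label{two steps}
1-R_z\geq\sum_{z'\succ z}p_{z'}\frac{\theta_{z'}}{Z_{z'}} .
\end{equation}
We now move from depth three to the root.

\emph{Depth three.} Here $Z_z\leq y+\theta_z+1-p_z\leq y+2-\frac52(1-\theta_z)$ by \eqref{p theta}. The first inequality in \eqref{numerical} gives
\[
\nu\Big(\frac{Z_z}{(y+2)^2}\Big)\leq\beta-\frac52(1-\theta_z)\gamma\leq\theta_z\beta .
\]
By the Cauchy--Schwarz inequality, $\beta^2\leq\nu(1/Z_z)\,\nu(Z_z/(y+2)^2)$. Hence $\nu(\theta_z/Z_z)\geq\beta$.

\emph{Depth two.} Since $z$ is saturated, $\sum_{z'\succ z}p_{z'}=1-p_z$. By \eqref{two steps}, the previous step and the second inequality in \eqref{numerical},
\[
\nu(R_z)\leq\alpha-\beta(1-p_z)\leq(\alpha-\beta)\big(1+\tfrac23p_z\big).
\]
That is, $\nu(\theta_zR_z)\leq\alpha-\beta$.

\emph{Depth one.} Write $y+\theta_z=Z-(1-\theta_z)-\big(1-\frac1{y+2}\big)$. As $\sum_{z'\succ z}p_{z'}\leq1-p_z$, the previous step gives
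\[
\nu(Z_z)\leq\kappa-(1-\theta_z)\alpha-p_z(\alpha-\beta).
\]
Using \eqref{p theta}, the last two inequalities in \eqref{numerical} and $(1+\theta_z)^2\geq4\theta_z$, we get
\[
\nu(Z_z)\leq\kappa-\frac\kappa4(1-\theta_z)\Big(1+\frac1{\theta_z}\Big)\leq\kappa-\kappa\,\frac{1-\theta_z}{1+\theta_z}=\frac{2\kappa\theta_z}{1+\theta_z}.
\]

\emph{The root.} Combine \eqref{coulson}, Lemma \ref{lema ball}, \eqref{two steps} and the Cauchy--Schwarz inequality:
\[
|B|_{vv}\geq\sum_{z\succ v}p_z\theta_z\,\nu\Big(\frac{Z^2}{Z_z}\Big)\geq\sum_{z\succ v}p_z\theta_z\frac{\kappa^2}{\nu(Z_z)}\geq\frac\kappa2\sum_{z\succ v}p_z(1+\theta_z).
\]
Since $v$ is saturated, the last expression equals $\frac\kappa2(1+r_v(B)^2)\geq\kappa\,r_v(B)$.
\end{proof}

\begin{theorem}\label{teo girth nine}
If $G$ has girth at least $9$, then $c(G)\leq3-\sqrt3$.
\end{theorem}
\begin{proof}
Let $A,X\in\calW_G^\circ$, and take $\Lambda$, $B$ and $p$ from Lemma \ref{lema factorization}. To each unsaturated vertex $u$ attach a new path $u,u',u''$, and extend $p$ by the values $1-P_u$ on $uu'$ and $P_u$ on $u'u''$. Extend $B$ according to \eqref{normalization}, and extend $A$, $X$ and $\Lambda$ by zero. The girth does not change, and $X=\Lambda B+B\Lambda$ still holds because $\lambda_u=0$.

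Now only the vertices $u''$ can be unsaturated, and they are at distance at least three from every $v$ with $\lambda_v>0$. So Proposition \ref{prop local} applies at every such $v$, and
\[
\|X\|_1\geq\tr(X\sgn B)=2\sum_v\lambda_v|B|_{vv}\geq2\kappa\sum_v\lambda_vr_v(B).
\]
On the other hand,
\[
\tr(AX)=2\sum_v\lambda_v\operatorname{Re}\langle B\delta_v,A\delta_v\rangle\leq2r(A)\sum_v\lambda_vr_v(B).
\]
Thus $\tr(AX)\leq\kappa^{-1}r(A)\|X\|_1$, and \eqref{duality} finishes the proof.
\end{proof}

\section{Graphs of large girth}\label{sec:large}

For $0<s\leq1$ and $0\leq w\leq1$ put
\[
\psi_s(w)=\frac2\pi\sqrt w\int_0^s\frac{1-\sigma}{\sqrt{\sigma(1-w\sigma)}}\,d\sigma .
\]
The integral is a power series in $w$ with positive coefficients. Hence $\psi_s^2$ is convex and strictly increasing, and it vanishes at $0$. The substitution $\sigma=d\sin^2\vartheta$ shows that $\sqrt d\,\psi_1(1/d)=1/\ell_d$, with $\ell_d$ as in \eqref{def ell}. In particular
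\[
\ell_2=\frac\pi{2\sqrt2}=1.1107\ldots<\ell_3=1.1354\ldots<\ell_4<\cdots,\qquad\lim_{d\to\infty}\ell_d=\frac{3\pi}8 .
\]

\begin{proposition}\label{prop bethe}
Let $G$ have girth greater than $4k$, let $0<s<1$, and put $\eta=s^{2k}/(1-s)$. For every $X\in\calW_G^\circ$ and every fractional matching $w$,
\[
2\sum_e\psi_s(w_e)\,|x_e|\leq(1+\eta)\,\|X\|_1 .
\]
\end{proposition}
\begin{proof}
After deleting edges we may assume that all $x_e\neq0$. Let $L(a)=-(1-a)\log(1-a)$, which is concave with $L(0)=0$. For $t>0$ and fractional matchings $p$, define
\[
\calB_t(p)=\sum_e\Big(p_e\log\frac{|x_e|^2}{t^2p_e}-L(p_e)\Big)+\sum_vL(P_v),\qquad
\Phi(t)=\max\{\calB_t(p):\ P_v\leq s\text{ for all }v\}.
\]
The function $\Phi$ is convex and nonincreasing in $\log t$, and $\Phi(t)\to0$ as $t\to\infty$. We compare $\int_0^\infty\Phi$ with each side of the inequality.

\emph{Comparison with the trace norm.} Fix a point $t$ where $\Phi$ is differentiable, and let $p$ be a maximizer. Then $-t\Phi'(t)=2\sum_ep_e=\sum_vP_v$. All $p_e$ are positive, because $-p_e\log p_e$ has infinite slope at $0$ and the other terms are smooth on the feasible set. So there are Lagrange multipliers $\zeta_v\geq0$ with
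\[
\log\frac{|x_e|^2(1-P_u)(1-P_v)}{t^2p_e(1-p_e)}=\zeta_u+\zeta_v\qquad\text{for }e=uv .
\]
Let $D=\Diag(\exp(-\zeta_v/2))$, which is a contraction, and let $B=t^{-1}DXD$. Then
\[
|b_e|^2=\frac{p_e(1-p_e)}{(1-P_u)(1-P_v)} .
\]

Fix $v$ and use Notation \ref{not tree} with $y=1$. The numbers $R_z^*=(1-P_z)/(1-p_z)$ lie in $[1-s,1]$, and $|b_{zz'}|^2R^*_{z'}=p_{z'}/(1-P_z)$ for $z'\succ z$. It follows that they satisfy the recursion \eqref{recursion} at all depths less than $2k$. At those depths the ratios $\rho_z=R_z/R_z^*$ therefore obey
\[
\rho_z^{-1}-1=(1-R_z^*)(\bar\rho_z-1),
\]
where $\bar\rho_z$ is the average of $\rho_{z'}$ over $z'\succ z$ with weights $p_{z'}$ (and $\bar\rho_z=1$ if there are no children). Write $I_\varepsilon=[(1+\varepsilon)^{-1},1+\varepsilon]$. Since $0\leq1-R_z^*\leq s$, we see that $\bar\rho_z\in I_\varepsilon$ implies $\rho_z\in I_{s\varepsilon}$. At depth $2k$ we have $\rho_z\in I_{s/(1-s)}$, so $\bar\rho_v\in I_\eta$. Consequently $S_v\geq(1+\eta)^{-1}P_v/(1-P_v)$, and \eqref{jensen} gives $1-R_v\geq P_v/(1+\eta)$.

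The singular values of $B$ do not exceed those of $X/t$. Summing Lemma \ref{lema ball} over $v$, we obtain
\[
\tr\big(X^2(t^2+X^2)^{-1}\big)\geq\tr\big(B^2(1+B^2)^{-1}\big)\geq\frac{-t\Phi'(t)}{1+\eta}.
\]
By \eqref{coulson} and Tonelli's theorem,
\begin{equation}\label{Phi upper}
\frac2\pi\int_0^\infty\Phi(t)\,dt=\frac2\pi\int_0^\infty-t\Phi'(t)\,dt\leq(1+\eta)\|X\|_1 .
\end{equation}

\emph{Separation of the edges.} Take $p_e=w_e\sigma_e$ with $0\leq\sigma_e\leq s$. This is feasible, and $L(P_v)\geq\sum_{e\ni v}w_eL(\sigma_e)$ by \eqref{jensen}. So $\Phi(t)\geq\sum_ef_e(\sigma_e)$, where the sum is over the edges with $w_e>0$ and
\[
f_e(\sigma)=w_e\sigma\log\frac{|x_e|^2}{t^2w_e\sigma}-L(w_e\sigma)+2w_eL(\sigma).
\]
We have $f_e(0)=0$ and
\[
f_e'(\sigma)=2w_e\log\frac{\tau_e(\sigma)}t,\qquad\tau_e(\sigma)=\frac{|x_e|(1-\sigma)}{\sqrt{w_e\sigma(1-w_e\sigma)}} .
\]
The function $\tau_e$ is decreasing, so $\max_{[0,s]}f_e=2w_e\int_0^s\log_+(\tau_e(\sigma)/t)\,d\sigma$. Since $\int_0^\infty\log_+(\tau/t)\,dt=\tau$,
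\[
\frac2\pi\int_0^\infty\Phi(t)\,dt\geq\frac4\pi\sum_ew_e\int_0^s\tau_e(\sigma)\,d\sigma=2\sum_e\psi_s(w_e)|x_e| .
\]
Together with \eqref{Phi upper}, this proves the proposition.
\end{proof}

\begin{theorem}\label{teo large girth}
There is an absolute constant $C$ such that the following holds for every $d\geq2$.
\begin{enumerate}
\item If $G$ has maximum degree at most $d$ and girth at least $g\geq5$, then
\[
c(G)\leq\ell_d+C\Big(\frac{\log g}g\Big)^2 .
\]
In particular, $c(G)\leq\ell_d$ if $G$ is a tree.
\item If $G_j$ are $d$-regular graphs whose girths tend to infinity, then $c(G_j)\to\ell_d$ and $\phi(G_j)\to\ell_d\sqrt d$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Theorem \ref{teo C4} we may assume that $g$ is large. Let $k=\lfloor(g-1)/4\rfloor$, $s=1-2(\log k)/k\geq\frac12$ and $h=\psi_s^2$. Suppose that $A\in\calW_G^\circ$ satisfies $r(A)^2\leq d\,h(1/d)$. By convexity $|a_e|^2\leq h(1)$, so $|a_e|=\psi_s(w_e)$ for some $w_e\in[0,1]$. Convexity also gives, for every $v$,
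\[
h\Big(\frac1d\sum_{e\ni v}w_e\Big)\leq\frac1d\sum_{e\ni v}|a_e|^2\leq h\Big(\frac1d\Big).
\]
Hence $w$ is a fractional matching, and Proposition \ref{prop bethe} yields $\tr(AX)\leq(1+\eta)\|X\|_1$ for all $X\in\calW_G^\circ$. By \eqref{duality},
\[
c(G)\leq\frac{1+\eta}{\sqrt d\,\psi_s(1/d)} .
\]
Here $\eta\leq k^{-3}$. The denominator is at least $1/\ell_d-(1-s)^2$, because $\sigma(1-\sigma/d)\geq\frac14$ on $[\frac12,1]$. As $\ell_d<3\pi/8$, the assertion follows.

(2) By McKay's theorem \cite{mckay}, the eigenvalue distributions of the matrices $A(G_j)$ converge weakly to the Kesten--McKay law, whose density appears below. If $G_j$ has $n_j$ vertices, then
\[
\frac{\|A(G_j)\|_1}{n_j}\longrightarrow\int_{-2\sqrt{d-1}}^{2\sqrt{d-1}}|x|\,\frac{d\sqrt{4(d-1)-x^2}}{2\pi(d^2-x^2)}\,dx=\frac d\pi\int_0^{2\sqrt{d-1}}\frac{\xi^2\,d\xi}{(d-2)^2+\xi^2}=\frac{\sqrt d}{\ell_d}.
\]
Since $\tr(A(G_j)^2)=dn_j$, \eqref{duality} gives $\liminf\phi(G_j)\geq\ell_d\sqrt d$. Now use (1) and $\phi(G_j)\leq c(G_j)\sqrt d$.
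\end{proof}

\section{Trees}\label{sec:trees}

The edges of a tree can be oriented away from a root. This gives a way of constructing completions that is not available in a regular graph of large girth.

Let $T$ be a finite tree with root $o$. Let $\omega_z\geq0$ be numbers with $\omega_o=0$ and $\sum_{z'\succ z}\omega_{z'}\leq1$ for every $z$. They determine a probability distribution $(\mu_j(z))_{j\geq0}$ for each vertex, by
\begin{equation}\label{def mu}
\mu_0(z)=1-\omega_z,\qquad\mu_{j+1}(o)=0,\qquad\mu_{j+1}(z')=\omega_{z'}\mu_j(z)\quad\text{for }z'\succ z .
\end{equation}

\begin{lemma}\label{lema dilation}
Let $m=(m_{ij})$ be a real symmetric contraction on $\ell^2(\N_0)$. If $A\in\calW_T^\circ$ satisfies
\[
|a_{zz'}|\leq\sqrt{\omega_{z'}}\,\Big|\sum_{j\geq0}\mu_j(z)\,m_{j+1,j}\Big|\qquad\text{whenever }z'\succ z,
\]
then $\dist(A,\calW_T)\leq1$.
\end{lemma}
\begin{proof}
The operator $V\delta_z=\sum_{z'\succ z}\sqrt{\omega_{z'}}\,\delta_{z'}$ is a nilpotent contraction. Hence
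\[
K\xi=\big((I-VV^*)^{1/2}V^{*j}\xi\big)_{j\geq0}
\]
defines an isometry from $\C^n$ into $\ell^2(\N_0)\otimes\C^n$. The $j$-th component of $K\delta_z$ has squared norm $\|V^{*j}\delta_z\|^2-\|V^{*(j+1)}\delta_z\|^2=\mu_j(z)$. It is supported on the vertices whose depth is that of $z$ minus $j$, because $VV^*$ preserves depth. For $z'\succ z$ we have $(K\delta_{z'})_{j+1}=\sqrt{\omega_{z'}}(K\delta_z)_j$. Thus the Hermitian contraction $M=K^*(m\otimes I)K$ has entries
\[
M_{z'z}=\sqrt{\omega_{z'}}\sum_j\mu_j(z)\,m_{j+1,j}.
\]
Since $T$ is a tree, conjugation by diagonal unitaries multiplies the edge entries of $M$ by arbitrary phases. A polydisc is the convex hull of its torus, so some convex combination of these conjugates is a completion of $A$.
\end{proof}

For $0<q<1$ let $J_q$ be the Jacobi matrix on $\ell^2(\N_0)$ with zero diagonal and with entry $q^j$ at the positions $(j,j+1)$ and $(j+1,j)$. It is of trace class and has symmetric spectrum. Let $\sigma_1\geq\sigma_2\geq\cdots$ be its positive eigenvalues, and put
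\[
\Sigma(q)=\sum_j\sigma_j=\tfrac12\|J_q\|_1 .
\]
Expanding the determinant over the matchings of the half-line gives
\begin{equation}\label{ramanujan}
\det(I-xJ_q)=\sum_{k\geq0}\frac{(-1)^kq^{2k(k-1)}x^{2k}}{(1-q^2)(1-q^4)\cdots(1-q^{2k})} .
\end{equation}
This is Ramanujan's entire function with base $q^2$, evaluated at $x^2/q^2$. So $\Sigma(q)$ is the sum of the reciprocals of the positive zeros of \eqref{ramanujan}.

\begin{theorem}\label{teo trees}
Let $t_d$ be the supremum of $\phi(T)$ over the trees of maximum degree at most $d$. Then $t_2=\pi/2$, and for $d\geq3$,
\[
t_d=\frac1{\sqrt q\,(1-q)\,\Sigma(q)},\qquad q=\frac1{d-1}.
\]
\end{theorem}
\begin{proof}
Theorem \ref{teo large girth} gives $t_2\leq\ell_2\sqrt2=\pi/2$. The reverse inequality follows from \eqref{duality}, since the path on $n$ vertices has eigenvalues $2\cos\frac{j\pi}{n+1}$ and hence trace norm $\frac4\pi n+O(1)$. Let now $d\geq3$.

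\emph{Upper bound.} Attach a path of length $N$ to a leaf of $T$, and take its far end as the root. Every vertex has at most $d-1$ children, so we may take $\omega_z=q$ for $z\neq o$. For $z$ in the original tree, $\mu_j(z)=(1-q)q^j$ for $j<N$, and the remaining mass is $q^N$. The contraction $m=\sgn J_q$ satisfies $\sum_jq^jm_{j+1,j}=\frac12\tr(J_qm)=\Sigma(q)$. Therefore
\[
\sum_j\mu_j(z)\,m_{j+1,j}\geq(1-q)\Sigma(q)-2q^N .
\]
Apply Lemma \ref{lema dilation}, with zero entries on the new edges, and compress the completion to $T$. Letting $N\to\infty$ gives $\sqrt q\,(1-q)\Sigma(q)\,\phi(T)\leq1$.

\emph{Lower bound.} Let $T$ be the rooted tree of height $N$ in which every vertex of depth less than $N$ has $d-1$ children. Let $X$ have the entry $q^{j+1/2}$ on each of the $q^{-j-1}$ edges between depths $j$ and $j+1$. Then $\tr(A(T)X)=2N/\sqrt q$.

Let $E_j$ be the span of the $\delta_z$ with $z$ of depth $j$, and let $V$ be as in the proof of Lemma \ref{lema dilation}, with $\omega_z=q$ for $z\neq o$. For $j<N$, $V$ maps $E_j$ isometrically into $E_{j+1}$, and the corresponding block of $X$ is $q^jV$. Choose orthonormal bases of $E_0$ and of $E_i\ominus VE_{i-1}$ for $1\leq i\leq N$; the latter space has dimension $(1-q)q^{-i}$. Each basis vector $\xi$ of depth $i$ gives a chain $\xi,V\xi,\dots,V^{N-i}\xi$, and together the chains form an orthonormal basis of $\C^n$. The span of each chain reduces $X$, which acts on it as a compression of $q^iJ_q$. Hence
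\[
\|X\|_1\leq2\Sigma(q)\big(1+N(1-q)\big).
\]
Use \eqref{duality} and let $N\to\infty$.
\end{proof}

\begin{corollary}\label{cor cubic}
The ratio $t_d/\sqrt d$ attains its maximum only at $d=3$, and it tends to $1$ as $d\to\infty$. Thus the best constant in the inequality $\phi(T)\leq c\sqrt d$, for all $d$ and all trees of maximum degree $d$, is
\[
c=\frac{\sqrt{8/3}}{\Sigma(1/2)}\approx1.115 .
\]
Moreover, $t_d<\ell_d\sqrt d$ for every $d\geq3$.
\end{corollary}
\begin{proof}
For $d\geq3$ we have $d/t_d^2=(1-q)(1-q^2)\Sigma(q)^2$. Pinching $J_q$ to the blocks $\{0,1,2,3\}$ and $\{4,5\}$ gives $\Sigma(q)\geq\sqrt{1+3q^2+q^4}+q^4$, so $\Sigma(q)^2\geq1+3q^2+3q^4$. If $d\geq4$, then $q\leq\frac13$ and
\[
\frac d{t_d^2}\geq(1-q)(1+2q^2-3q^6)\geq(1-q)\Big(1+\frac{53}{27}q^2\Big)\geq\frac{592}{729},
\]
because the last product decreases with $q$. Hence $t_d/\sqrt d<1.11$ for $d\geq4$. The same estimate and $t_d\geq\sqrt d$ give $t_d/\sqrt d\to1$. Also $t_1=1$ and $t_2/\sqrt2<1.111$.

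For $q=\frac12$ the series \eqref{ramanujan} is
\[
1-\frac43x^2+\frac4{45}x^4-\frac{x^6}{2835}+\frac{x^8}{11566800}-\cdots .
\]
As a function of $1/x$, it has opposite signs at the endpoints of each of the intervals
\[
[1.123,\,1.124],\qquad[0.256,\,0.257],\qquad[0.062,\,0.063],\qquad[0.015,\,0.016].
\]
The first $2j-2$ edges of the half-line carry a part of $J_q$ with at most $j-1$ positive eigenvalues, and the rest has norm at most $(1+q)q^{2j-2}$. So $\sigma_j\leq\frac32\,4^{1-j}$ and $\sum_{j\geq5}\sigma_j\leq\frac1{128}$. The four intervals therefore contain $\sigma_1,\dots,\sigma_4$, and $1.456<\Sigma(\frac12)<1.468$. This gives $1.112<t_3/\sqrt3<1.122<\ell_3$, which proves all the comparisons. Locating the zeros more precisely gives the decimal value in the statement.
\end{proof}

For instance, $t_3\approx1.931$, while $\phi(G)\to\ell_3\sqrt3\approx1.967$ for cubic graphs of large girth. So the minimal norm for such a graph stays a fixed amount above the minimal norm for each of its subtrees. We now allow arbitrary entries.

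\begin{theorem}\label{teo weighted trees}
Every tree satisfies $c(T)<1.16$.
\end{theorem}
\begin{proof}
Let $x=\frac58$, and let $f(\zeta)=(1+x\zeta)^{1/2}(1+x\bar\zeta)^{-1/2}$ on the unit circle. Then $|f|=1$ and $f$ has real Fourier coefficients. So the matrix $m$ with
\[
m_{2i,2j+1}=m_{2j+1,2i}=\hat f(i-j),\qquad i,j\geq0,
\]
and all other entries zero, is a real symmetric contraction. Its entry $m_{j+1,j}$ is $\hat f(0)$ for even $j$ and $\hat f(1)$ for odd $j$. The binomial series give
\begin{align*}
\hat f(0)&=\sum_{k\geq0}\binom{1/2}k\binom{-1/2}kx^{2k}\geq1-\frac{x^2}4-\frac{3x^4}{64}-\frac{5x^6}{256(1-x^2)}>0.893,\\
\hat f(1)&=\sum_{k\geq0}\binom{1/2}{k+1}\binom{-1/2}kx^{2k+1}\geq\frac x2+\frac{x^3}{16}+\frac{3x^5}{128}+\frac{25x^7}{2048}>0.3304,
\end{align*}
since the coefficients of the first series decrease in modulus and those of the second are positive.

Let $A\in\calW_T^\circ$ with $r(A)<1$, and choose a root $o$. Put $w_o=0$ and, for $z'\succ z$,
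\[
w_{z'}=|a_{zz'}|^2,\qquad\omega_{z'}=\frac{w_{z'}}{1-w_z}.
\]
Then $\sum_{z'\succ z}\omega_{z'}\leq1$. By \eqref{def mu} and induction on the depth, $\sum_{j\text{ odd}}\mu_j(z)=w_z$. The inequality of arithmetic and geometric means yields
\[
\sum_j\mu_j(z)\,m_{j+1,j}=\hat f(0)(1-w_z)+\hat f(1)w_z\geq0.3304+0.5626\,(1-w_z)\geq0.8622\sqrt{1-w_z}.
\]
Since $\sqrt{\omega_{z'}(1-w_z)}=|a_{zz'}|$, Lemma \ref{lema dilation} applies to $0.8622\,A$. Hence $c(T)\leq1/0.8622<1.16$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\begin{example}\label{ex:middle}
Theorem \ref{teo C4} is sharp for every $d$. Let $N=2d-1$, let $\mathbf 1\in\C^N$ be the vector of ones, and define $Y:\bigwedge^{d-1}\C^N\to\bigwedge^d\C^N$ by $Y\xi=\mathbf 1\wedge\xi$. In the standard bases,
\[
A=\begin{pmatrix}0&Y^*\\Y&0\end{pmatrix}
\]
is a signed adjacency matrix of the inclusion graph $G$ between the $(d-1)$-subsets and the $d$-subsets of $\{1,\dots,N\}$. This graph is $d$-regular and has no $4$-cycles. Since $Y/\sqrt N$ is a partial isometry, $\tr(A^2)/\|A\|_1=\sqrt N=\|A\|$. By \eqref{duality}, $A$ is its own minimal completion, and $c(G)=\sqrt{2-1/d}$.
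\end{example}

\begin{example}\label{ex:polygons}
For every prime power $Q$ there exist a generalized quadrangle and a generalized hexagon of order $(Q,Q)$; see \cite[Section 6.5]{BCN}. Their incidence graphs are bipartite and $(Q+1)$-regular, of girth $8$ and $12$ respectively. Apart from the simple eigenvalue $Q+1$, their positive eigenvalues are the following.
\[
\begin{array}{l|c|c|c}
&\text{number of edges}&\text{eigenvalue}&\text{multiplicity}\\\hline
\text{quadrangle}&(Q+1)^2(Q^2+1)&\sqrt{2Q}&\frac12Q(Q+1)^2\\[2pt]
\text{hexagon}&(Q+1)^2(Q^4+Q^2+1)&\sqrt{3Q}&\frac16Q(Q+1)^2(Q^2+Q+1)\\[2pt]
&&\sqrt Q&\frac12Q(Q+1)^2(Q^2-Q+1)
\end{array}
\]
By \eqref{duality}, $\phi(G)$ is at least the number of edges divided by the sum of the positive eigenvalues. As $Q\to\infty$, this quotient is asymptotic to $\sqrt{2Q}$ for quadrangles, and to $\big(\frac{\sqrt3}6+\frac12\big)^{-1}\sqrt Q=(3-\sqrt3)\sqrt Q$ for hexagons.
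\end{example}

\begin{theorem}\label{teo main}
We have $c_g=\sqrt2$ for $5\leq g\leq8$, and $c_g=3-\sqrt3$ for $9\leq g\leq12$. For every $g\geq5$,
\[
\frac{3\pi}8\leq c_g\leq\frac{3\pi}8+C\Big(\frac{\log g}g\Big)^2 .
\]
The same statements hold for the supremum of $\phi(G)/\sqrt d$ over the graphs of girth at least $g$, where $d$ is the maximum degree of $G$. They also hold if only bipartite graphs are considered.
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{teo C4}, \ref{teo girth nine} and \ref{teo large girth}(1). The first two lower bounds come from Example \ref{ex:polygons}. For each $d$ there are $d$-regular graphs of arbitrarily large girth \cite{ES}, and passing to bipartite double covers does not decrease the girth. So Theorem \ref{teo large girth}(2) gives the lower bound $\sup_d\ell_d=3\pi/8$. All these examples are adjacency matrices of bipartite graphs.
\end{proof}

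\subsection{Distance constants of rectangular patterns}\label{sec:distance}

Let $\mathcal S$ be the space of complex rectangular matrices that vanish on a nonempty set $\Omega$ of positions. Its distance constant is the least $c$ such that
\[
\dist(Y,\mathcal S)\leq c\sup_{\|\xi\|=1}\dist(Y\xi,\mathcal S\xi)\qquad\text{for all }Y .
\]
Let $G$ be the bipartite graph on the rows and the columns with edge set $\Omega$.

\begin{proposition}
If $G$ has no $4$-cycles, then the distance constant of $\mathcal S$ is $c(G)$.
\end{proposition}
\begin{proof}
We may assume that $Y$ is supported on $\Omega$. Let $A=\begin{psmallmatrix}0&Y^*\\Y&0\end{psmallmatrix}$. Passing to the lower left block of a completion, and back, shows that $\dist(Y,\mathcal S)=\dist(A,\calW_G)$. The space $(\mathcal S\xi)^\perp$ is spanned by the $\delta_i$ with $\{i\}\times\operatorname{supp}\xi\subseteq\Omega$. So the supremum above is the largest norm of a submatrix of $Y$ whose positions all lie in $\Omega$. Without $4$-cycles such a submatrix has one row or one column, and the supremum equals $r(A)$.
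\end{proof}

Thus Theorems \ref{teo C4} and \ref{teo main} give sharp bounds for the distance constants of these classes of patterns. The case $d=2$ of Example \ref{ex:middle} is the $6$-cycle. It corresponds to the algebra of $3\times3$ diagonal matrices and recovers the constant $\sqrt{3/2}$ of \cite{DO}.

\begin{remark}
We have not determined $c_g$ for $g\geq13$. Nor have we determined $\sup_Tc(T)$ over trees with arbitrary entries, which lies between $t_3/\sqrt3\approx1.115$ and $1.16$ by Corollary \ref{cor cubic} and Theorem \ref{teo weighted trees}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{arveson} W. Arveson, \emph{Interpolation problems in nest algebras}, J. Funct. Anal. 20 (1975), 208--233.

\bibitem{BV} T. Bottazzi and A. Varela, \emph{Characterizations of minimal Hermitian completions via moments and subdifferentials}, arXiv:2611.10323.

\bibitem{BCN} A. E. Brouwer, A. M. Cohen and A. Neumaier, \emph{Distance-Regular Graphs}, Springer, 1989.

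\bibitem{cadilhac} L. Cadilhac, \emph{Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces}, arXiv:1809.06091.

\bibitem{CLM} C. Y. Chuah, Z.-C. Liu and T. Mei, \emph{Sharp operator Khintchine inequalities and the $Z_2$ property}, arXiv:2503.03187.

\bibitem{csikvari} P. Csikv\'ari, \emph{Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems}, arXiv:1406.0766.

\bibitem{DL} K. R. Davidson and R. H. Levene, \emph{$1$-hyperreflexivity and complete hyperreflexivity}, arXiv:math/0509182.

\bibitem{DO} K. R. Davidson and M. S. Ordower, \emph{Some exact distance constants}, Linear Algebra Appl. 208/209 (1994), 37--55.

\bibitem{ES} P. Erd\H os and H. Sachs, \emph{Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl}, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963), 251--257.

\bibitem{HM} U. Haagerup and M. Musat, \emph{On the best constants in noncommutative Khintchine-type inequalities}, J. Funct. Anal. 250 (2007), 588--624.

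\bibitem{haemers} W. H. Haemers, \emph{Bicliques and eigenvalues}, J. Combin. Theory Ser. B 82 (2001), 56--66.

\bibitem{KW} M. Kwan and Y. Wigderson, \emph{The inertia bound is far from tight}, arXiv:2312.04925.

\bibitem{LPV} M. Laurent, S. Polak and L. F. Vargas, \emph{Semidefinite approximations for bicliques and biindependent pairs}, arXiv:2302.08886.

\bibitem{lelarge} M. Lelarge, \emph{Counting matchings in irregular bipartite graphs and random lifts}, arXiv:1507.04739.

\bibitem{mckay} B. D. McKay, \emph{The expected eigenvalue distribution of a large regular graph}, Linear Algebra Appl. 40 (1981), 203--216.

\bibitem{NF} B. Sz.-Nagy and C. Foia\c s, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.

\end{thebibliography}

\end{document}
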